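\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\hs}{\hat{\sigma}^2}
\newcommand{\hu}{\mathfrak{s}^2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\cd}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Variance estimation for order restricted models]{Variance Estimation for Order Restricted Models with Non-Normal Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the restricted least squares estimator of the common variance of several populations whose means obey a partial order. For the tree order, Bandyopadhyay and Chaudhuri proved a central limit theorem when the number of populations is small compared with the square root of the total sample size $N$. We show that the estimator, centred at its mean and scaled by $\sqrt N$, is asymptotically normal for every partial order, all sample sizes and every error distribution with a finite fourth moment. For general convex cones the same statement fails for every non-normal error distribution. For the tree order we compute the centring and the variance, show that the earlier growth conditions are necessary, and settle the three cases that had been left to simulation.
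\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
An experiment that compares $s$ treatments with a control often comes with the knowledge that no treatment is worse than the control. This is the tree order $\mu_0\le\mu_i$, $1\le i\le s$. Dose-response and factorial experiments lead to other partial orders \cite{RWD}. When $s$ is large, the restricted estimator of the means can be badly biased \cite{Lee}, and one may ask how this affects the estimator $\hs$ of the common variance.

Bandyopadhyay and Chaudhuri \cite{BC} took up this question for normal populations with bounded, tree ordered means and equal treatment sample sizes. Let $N$ be the total sample size. Their main result \cite[Theorem 2]{BC} is that $\hs$ is strongly consistent if $s/N\to0$, and that $\sqrt N(\hs-\sigma^2)\cd\Nor(0,2\sigma^4)$ if $s/\sqrt N\to0$. They remarked that under these growth conditions the argument extends to other constraints and to non-normal errors. They also found a Neyman--Scott type inconsistency for a fixed common sample size, and asked whether it persists without normality. Three further cases were examined only by simulation.

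For normal errors more follows from the general theory of convex constraints. Goldstein, Nourdin and Peccati \cite[Theorem 2.1]{GNP} gave a total variation bound for the normal approximation of the squared distance from a Gaussian vector to any closed convex set, and $N\hs$ is such a squared distance. Han, Sen and Shen \cite{HSS} treated likelihood ratio statistics in the same generality, and Kabluchko \cite{Kab} recently found the exact condition for the related limit theorem for conic intrinsic volumes. Earlier work on order restricted tests in growing dimension includes \cite{Dyk} and, for the tree order, \cite{FP}. The results of \cite{GNP,HSS} rest on the second order Poincar\'e inequality \cite{Ch09}. That inequality also covers smooth Lipschitz images of normal variables, but not discrete or heavy tailed errors.

In this article we prove a central limit theorem (CLT) for $\hs$ that needs neither a growth condition nor any regularity of the errors beyond a fourth moment. It holds uniformly over all partial orders. We also show that it has no analogue for general convex cones, so its proof has to use the order structure.

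\subsection{The Constrained Estimator of $\sigma^2$}
Let $\preceq$ be a partial order on $\{0,1,\dots,s\}$. We observe
\[
X_{ij}=\mu_i+\sigma\eps_{ij},\qquad 0\le i\le s,\quad 1\le j\le n_i,
\]
where $n_i\ge1$ and $N=\sum_i n_i$. Let $\bar X_i$ be the $i$th sample mean and $W=\sum_{i,j}(X_{ij}-\bar X_i)^2$. The estimator is
\begin{equation}\label{eq:def}
\hs=\frac1N\min\Big\{\sum_{i,j}(X_{ij}-z_i)^2:\ z_i\le z_l\text{ whenever }i\preceq l\Big\}.
\end{equation}
For normal errors it is the maximum likelihood estimator. For the tree order, minimising first over $z_1,\dots,z_s$ gives
\begin{equation}\label{eq:Q}
N\hs=W+\min_tQ(t),\qquad Q(t)=n_0(\bar X_0-t)^2+\sum_{i=1}^sn_i(t-\bar X_i)_+^2 .
\end{equation}
We measure the bias and the variance by the numbers $d$ and $v$ defined by
\[
E\hs=\Big(1-\frac dN\Big)\sigma^2,\qquad \Var\hs=\frac{v\sigma^4}{N}.
\]
Thus $d$ is the number of degrees of freedom lost in fitting the means. For the simple order with normal errors, such bias terms were studied by Meyer and Woodroofe \cite{MW}.

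\subsection{Main Results}
We use the following assumptions.
\begin{itemize}
\item[{\bf A1:}] $\mu_i\le\mu_l$ whenever $i\preceq l$.
\item[{\bf A2:}] The $\eps_{ij}$ are i.i.d.\ with a law $\nu$ of mean $0$ and variance $1$.
\item[{\bf A3:}] $\kappa=E\eps_{ij}^4<\infty$.
\end{itemize}
A \emph{design} consists of $s$, the order, the sample sizes and the means. All limits are taken along an arbitrary sequence of designs with $N\to\infty$, with $\nu$ and $\sigma$ fixed. The sequence is \emph{nested} if the errors come from a single array and each design uses those of its predecessor and at least one more. The sampling schemes of \cite{BC} are of this kind.

Our main theorem is the following. Here $\Nor(0,0)$ is the point mass at $0$.

\begin{theorem}\label{thm:clt}
Assume {\bf A1--A3}.
\begin{enumerate}
\item[(a)] The sequence $v$ is bounded, and the L\'evy distance between the law of $\sqrt N(\hs-E\hs)/\sigma^2$ and $\Nor(0,v)$ tends to $0$.
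\item[(b)] Suppose that $\nu$ is not supported on two points. Then $\liminf v>0$ if and only if $\liminf E\hs>0$, and in that case
\[
\frac{\hs-E\hs}{\sqrt{\Var\hs}}\cd\Nor(0,1).
\]
This applies, in particular, whenever $\limsup s/N<1$.
\end{enumerate}
\end{theorem}

Since the sequence is arbitrary, the convergence in (a) is uniform over all designs of size $N$. Two-point laws have to be excluded in (b): for a single population with errors $\pm1$ we have $\hs=\sigma^2(1-\bar\eps^{\,2})$. For normal errors, part (a) follows from \cite{GNP}, which also gives a rate. We claim no rate for general $\nu$.

The next result determines when $E\hs$ may be replaced by $\sigma^2$.

\begin{theorem}\label{thm:iff}
Assume {\bf A1} and {\bf A2}.
\begin{enumerate}
\item[(a)] If the order has $s^*$ maximal elements, then $c_\nu s^*\le d\le s+1$, where $c_\nu>0$ depends only on $\nu$. For normal errors $c_\nu=1/2$.
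\item[(b)] $\hs-(1-d/N)\sigma^2\to0$ in probability, and almost surely if the designs are nested.
\item[(c)] Assume also {\bf A3}. If $d/N\to0$, then $v\to\kappa-1$. The sequence $\sqrt N(\hs-\sigma^2)$ converges in law if and only if $d/\sqrt N$ has a finite limit $b$, and the limit law is then $\Nor(-b\sigma^2,(\kappa-1)\sigma^4)$.
\end{enumerate}
In particular, under the tree order $\hs$ is consistent if and only if $s/N\to0$. Under {\bf A3}, $\sqrt N(\hs-\sigma^2)$ then has a centred normal limit if and only if $s/\sqrt N\to0$.
\end{theorem}

So both growth conditions of \cite[Theorem 2]{BC} are necessary, whatever the means and the sample sizes. By Theorem \ref{thm:clt}, it is only the centring that goes wrong beyond them.

For the tree order, $d$ and $v$ can be found from a single scalar equation. Let $t_*$ be the unique root of
\begin{equation}\label{eq:root}
n_0(\mu_0-t)=\sum_{i=1}^sn_iE(t-\bar X_i)_+ ,
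\end{equation}
which is the minimiser of $EQ(t)$. Define the independent random variables
\[
S_0=\sum_j(X_{0j}-t_*)^2,\qquad S_i=\sum_j\big(X_{ij}-\max(\bar X_i,t_*)\big)^2,\quad 1\le i\le s .
\]

\begin{theorem}\label{thm:tree}
Assume {\bf A1--A3} and the tree order. Then
\[
E\Big|N\hs-\sum_{i=0}^sS_i\Big|=o(\sqrt N),\qquad v\sigma^4=\frac1N\sum_{i=0}^s\Var S_i+o(1).
\]
If $n_0=O(\min_{i\ge1}n_i)$, then also $E|N\hs-W|=o(\sqrt N)$.
\end{theorem}

With normal errors, convexity of the constraint is enough for a CLT. The next theorem shows that no other error law has this property.

\begin{theorem}\label{thm:cone}
Assume {\bf A2} and {\bf A3}. Let $\mu=0$ and $n_0=\dots=n_s=n$, with $n$ fixed. Replace the constraint in \eqref{eq:def} by the convex cone $z_0\ge(z_1^2+\dots+z_s^2)^{1/2}$. Then $\hs$ has a nondegenerate normal limit under some centring and scaling if and only if $\nu$ is normal.
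\end{theorem}

The proof of Theorem \ref{thm:clt} combines the martingale CLT with a local approximation of the effect of changing one observation. This general strategy is familiar from the work of Kesten and Lee \cite{KL}; see also Chatterjee \cite{Ch19} for local approximation in the random field Ising model. We also use Newman's comparison of covariances of associated variables \cite{New}. The difficulty is that an arbitrary partial order has no useful notion of locality, since one point may be comparable with all the others. The main new step is Lemma \ref{lem:local}. It shows that, at each level of the fitted values, the change is usually confined to a deterministic graph of bounded degree.

\subsection{Comparison with the Unconstrained Estimator}
Let $\hu=W/(N-s-1)$ be the usual unbiased estimator. In the simulations of \cite{BC}, $\hs$ had a smaller variance but a larger mean squared error than $\hu$. Both observations can be proved for finite samples.

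\begin{theorem}\label{thm:comp}
Assume {\bf A1}, standard normal errors and $N>s+1$.
\begin{enumerate}
\item[(a)] For every partial order, $\Var\hs\le2\sigma^4/N<\Var\hu$.
\item[(b)] For the tree order with $s\ge25$ and $N\ge2(s+1)$, we have $E(\hs-\sigma^2)^2>E(\hu-\sigma^2)^2$.
\end{enumerate}
\end{theorem}

For equal means, (a) follows from the variance bound of McCoy and Tropp \cite[Theorem 4.5]{MT}. We use the Gaussian Poincar\'e inequality as they do.

\subsection{Outline}
Section \ref{sec:cases} applies the theorems to the cases left open in \cite{BC}. The theorems are proved in Section \ref{sec:proofs}. The lemmas on isotonic regression on which they rest are proved in Section \ref{sec:tech}.

\section{The Unresolved Cases for the Tree Order}\label{sec:cases}
In this section the order is the tree order, {\bf A1--A3} hold and $s\to\infty$. The cases are numbered as in \cite[Section 2]{BC}.

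\smallskip
(1) \emph{All sample sizes equal a fixed $n\ge2$.} Here $W/\sigma^2$ is a sum of $s+1$ i.i.d.\ terms with mean $n-1$ and variance $2(n-1)+(\kappa-3)(n-1)^2/n$. The last assertion of Theorem \ref{thm:tree} gives
\[
\sqrt N\Big(\frac{\hs}{\sigma^2}-\frac{n-1}n\Big)\cd
\Nor\Big(0,\ \frac{2(n-1)}n+(\kappa-3)\frac{(n-1)^2}{n^2}\Big).
\]
It also gives $d/N\to1/n$, so for nested designs $\hs\to(1-1/n)\sigma^2$ almost surely by Theorem \ref{thm:iff}(b). Hence \cite[Theorem 4]{BC} needs neither normality nor bounded means.

\smallskip
(2) \emph{All sample sizes equal $n$, and $n\to\infty$.} Now $d=s+1+o(\sqrt N)$ by Theorem \ref{thm:tree} and $v\to\kappa-1$ by Theorem \ref{thm:iff}(c). Therefore
\[
\sqrt N\Big(\frac{\hs}{\sigma^2}-\frac{n-1}n\Big)\cd\Nor(0,\kappa-1).
\]
If $n=o(s)$, as for $n\sim(\log s)^2$, then $\sqrt N(\hs-\sigma^2)\to-\infty$ in probability.

\smallskip
(3) \emph{The treatment sample sizes are bounded and $n_0=O(s)$.} The simulations in \cite{BC} suggested that $\hs$ might be consistent here. By Theorem \ref{thm:iff} it never is.

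For an explicit limit, take normal errors, equal means, $n_1=\dots=n_s=n$ and $n_0=\rho ns+O(1)$ with $\rho>0$. Let $Z$ be standard normal with distribution function $\Phi$, and let $a>0$ solve $\rho a=E(Z-a)_+$. Then \eqref{eq:root} gives $\sqrt n(\mu_0-t_*)/\sigma=a+O(1/s)$. Moreover,
\[
\rho a^2+E(Z-a)_+^2=E[Z(Z-a)_+]=1-\Phi(a).
\]
Since $\sum_iS_i=W+Q(t_*)$, and these two terms are independent, Theorems \ref{thm:clt} and \ref{thm:tree} yield
\[
\sqrt N\Big(\frac{\hs}{\sigma^2}-1+\frac{\Phi(a)}{n(1+\rho)}\Big)\cd
\Nor\Big(0,\ 2+\frac{4\rho a^2+\Var[(Z-a)_+^2]-2}{n(1+\rho)}\Big).
\]

\section{Proofs of the Main Results}\label{sec:proofs}
By scaling we take $\sigma=1$. Number the observations $1,\dots,N$, and write $k\preceq l$ if the population of $k$ precedes or equals that of $l$. This relation is reflexive and transitive. Let $\Pi$ be the Euclidean projection onto
\[
\cC=\{z\in\R^N: z_k\le z_l\text{ whenever }k\preceq l\}.
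\]
The data vector is $Y=\theta+\eps$ with $\theta\in\cC$. Put
\[
w=\Pi(Y),\quad u=w-\theta,\quad r=Y-w,\quad F=|r|^2=N\hs,\quad G=|\eps|^2-F .
\]
As for any closed convex set, $\langle r,z-w\rangle\le0$ for all $z\in\cC$, and $F$ is a $C^1$ function of $\eps$ with gradient $2r$. Since $\eps=u+r$, the choice $z=\theta$ gives
\begin{equation}\label{eq:basic}
\langle u,r\rangle\ge0,\qquad G\ge|u|^2,\qquad \nabla G=2u,\qquad d=EG .
\end{equation}

Let $u_k(x)$ and $r_k(x)=x-u_k(x)$ be the values of $u_k$ and $r_k$ when $\eps_k$ is replaced by $x$. By Lemma \ref{lem:iso}(b), both are nondecreasing and $1$-Lipschitz in $x$. When $\eps_k$ moves from $\alpha$ to $\beta$, the change in $F$ is
\[
h_k(\alpha,\beta)=2\int_\alpha^\beta r_k(x)\,dx=\beta^2-\alpha^2-2\int_\alpha^\beta u_k(x)\,dx .
\]
For $K\ge1$ let $\psi_K(x)=\max(-K,\min(x,K))$ and $\Lambda=\{(\alpha,\beta):-K\le\alpha<\beta\le K\}$, and define
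\begin{equation}\label{eq:g}
g_k(\alpha,\beta)=\int_\alpha^\beta\psi_K(u_k(x))\,dx,\qquad
\bar g_k=\int_\Lambda g_k(\alpha,\beta)\,\nu(d\alpha)\nu(d\beta).
\end{equation}
A function of $\eps$ is \emph{increasing} if it is nondecreasing in each coordinate. Following \cite{New}, we write $f\ll g$ if $g+f$ and $g-f$ are both increasing.

Finally, let $Z_{(n)}$ denote $n^{-1/2}$ times a sum of $n$ independent errors, and let $Z_i=\sqrt{n_i}(\bar X_i-\mu_i)$. The Efron--Stein, bounded differences, Harris and Gaussian Poincar\'e inequalities used below can all be found in \cite{BLM}.

\subsection{Proof of Theorem \ref{thm:clt}}
\emph{Step 1: uniform integrability.} Let $\Eb$ denote expectation when, in addition, $k$ is uniform on $\{1,\dots,N\}$ and $\alpha,\beta$ have law $\nu$, all independently. Uniform integrability will refer to $\Eb$ and to the family of all designs.

The variable $c_k=|u_k(0)|$ is at most $|u_k|+|\eps_k|$. Hence $\Eb c_k^4\le16\kappa$ by Lemma \ref{lem:iso}(d). Since $|u_k(x)|\le c_k+|x|$,
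\begin{equation}\label{eq:env}
|h_k(\alpha,\beta)|\le e_k:=2(\alpha^2+\beta^2)+2c_k(|\alpha|+|\beta|).
\end{equation}
The first term of $e_k$ has a fixed square integrable law. The second is bounded in $L^4$, by independence. So $e_k^2$ is uniformly integrable.

Let $\cF_k=\sigma(\eps_1,\dots,\eps_k)$ and
\[
D_k=E[F\mid\cF_k]-E[F\mid\cF_{k-1}]=\int E[h_k(\alpha,\eps_k)\mid\cF_k]\,\nu(d\alpha).
\]
By Jensen's inequality $D_k^2$ is uniformly integrable too. Thus $v=\Eb D_k^2$ is bounded, and the martingale differences $D_k/\sqrt N$ satisfy the Lindeberg condition.

\emph{Step 2: the conditional variances.} We have
\[
V_k:=E[D_k^2\mid\cF_{k-1}]=\iint_{\alpha<\beta}E[h_k(\alpha,\beta)\mid\cF_{k-1}]^2\,\nu(d\alpha)\nu(d\beta).
\]
Define $V_k^K$ in the same way from $h_k^K=\one_\Lambda\cdot(\beta^2-\alpha^2-2g_k(\alpha,\beta))$. We have $|h_k^K|\le e_k$, and $h_k^K=h_k$ if $\alpha<\beta$ and $c_k+\max(|\alpha|,|\beta|)\le K$. Hence $\Eb[(h_k-h_k^K)^2;\alpha<\beta]\to0$ as $K\to\infty$, uniformly over designs. By the Jensen and Cauchy--Schwarz inequalities,
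\begin{equation}\label{eq:trunc}
\lim_{K\to\infty}\ \sup_{\text{designs}}\ \Eb|V_k-V_k^K|=0 .
\end{equation}

Fix $K$. For $(\alpha,\beta)\in\Lambda$ the function $g_k(\alpha,\beta)$ is increasing, and so is its conditional expectation. As $|h_k^K|\le5K^2$, it follows that $V_k^K\ll20K^2E[\bar g_k\mid\cF_{k-1}]$. The function
\[
\Gamma=\frac1N\sum_kE[\bar g_k\mid\cF_{k-1}]
\]
is increasing, and $|\Gamma|\le2K^2$. Lemma \ref{lem:cov}(a),(b) and Lemma \ref{lem:decor} give
\[
\Var\Big(\frac1N\sum_kV_k^K\Big)\le400K^4\Var\Gamma\le\frac{400K^4}N\sum_k\Cov(\bar g_k,\Gamma)\longrightarrow0 .
\]
Together with \eqref{eq:trunc}, this shows that $N^{-1}\sum_kV_k-v\to0$ in $L^1$.

The martingale CLT \cite[Chapter 3]{HH} states that the row sums of a martingale difference array converge in law to $\Nor(0,v_0)$ if the Lindeberg condition holds and the sums of conditional variances converge in probability to the constant $v_0$. We apply it along any subsequence on which $v$ converges. This proves (a).

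\emph{Step 3: nondegeneracy.} Since $r_k(x)$ is monotone,
\begin{equation}\label{eq:L1}
\Eb|h_k|\le2\Eb\big[|\beta-\alpha|\,(|r_k(\alpha)|+|r_k(\beta)|)\big]\le4\sqrt2\,(E\hs)^{1/2}.
\end{equation}
If $E\hs\to0$ along a subsequence, uniform integrability therefore gives $v\le\Eb h_k^2\to0$ along it.

Conversely, suppose that $v\to0$ and $E\hs\ge c>0$ along a subsequence. Let $\pi(x)=x^2-xE\eps_1^3-1$. This polynomial is orthogonal to $1$ and $x$ in $L^2(\nu)$, and $\int\pi^2d\nu\le\kappa$. Let $f(x)$ be the average over $k$ of the expectation of $F$ with $\eps_k$ replaced by $x$. Then $f'$ is nondecreasing and $2$-Lipschitz. By the Cauchy--Schwarz inequality and \eqref{eq:basic},
\begin{gather*}
\Big|\int f\pi\,d\nu\Big|=\frac1N\Big|\Cov\Big(F,\sum_k\pi(\eps_k)\Big)\Big|\le\sqrt{\kappa v},\\
\int xf'(x)\,\nu(dx)=\frac2NE\langle\eps,r\rangle\ge2E\hs .
\end{gather*}
Neither integral changes if we subtract an affine function from $f$ so that $f(0)=f'(0)=0$. Then $|f(x)|\le x^2$ and $|f'(x)|\le2|x|$. By the Arzel\`a--Ascoli theorem and dominated convergence, there is a convex $C^1$ function $f_0$ with $\int f_0\pi\,d\nu=0$ and $\int xf_0'\,d\nu\ge2c$.

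Let $\ell$ be the affine function that agrees with $f_0$ at the two real roots of $\pi$. Then $(f_0-\ell)\pi$ is nonnegative and has integral zero. So $f_0=\ell$ on the support of $\nu$. The support has at least three points, so convexity forces $f_0=\ell$ on its convex hull. This gives $\int xf_0'\,d\nu=0$, a contradiction.

The standardised limit now follows from (a). The last assertion holds because $F\ge W$ and $EW=N-s-1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:iff}}
(a) The inequality $F\ge W$ gives $d\le s+1$. In \eqref{eq:def} we may take $z_i=\max(\mu_i,\bar X_i)$ for maximal $i$ and $z_i=\mu_i$ otherwise. This gives $G\ge\sum_{i\text{ maximal}}(Z_i)_+^2$. So we can put $c_\nu=\inf_nE(Z_{(n)})_+^2$. Each term is positive, and their lower limit is at least $1/2$ by the classical CLT. Hence $c_\nu>0$.

(b) Let $\hs_K$ be the estimator computed from the errors $\eps^K=(\psi_K(\eps_k))_k$. The distance to $\cC$ is $1$-Lipschitz and vanishes at $\theta$, so
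\[
|\hs-\hs_K|\le\frac2N\,|\eps|\,|\eps-\eps^K| .
\]
Put $b_K=2\{E(\eps_1-\psi_K(\eps_1))^2\}^{1/2}$. The right side has mean at most $b_K$. It tends to $b_K$ in probability, and almost surely for nested designs.

On $[-K,K]^N$ we have $|\partial_kF|=2|r_k|\le4K$ by Lemma \ref{lem:iso}(d). The bounded differences inequality gives
\[
P(|\hs_K-E\hs_K|>x)\le2\exp\{-Nx^2/(32K^4)\}.
\]
This tends to zero, and is summable for nested designs. Since $b_K\to0$ as $K\to\infty$, (b) follows.

(c) When $\eps_k$ moves from $\alpha$ to $\beta$, the change in $G$ is $2\int_\alpha^\beta u_k(x)\,dx$. Its absolute value is at most $e_k$. By the argument of \eqref{eq:L1} and by \eqref{eq:basic}, its mean absolute value under $\Eb$ is at most $4\sqrt{2d/N}$. So if $d/N\to0$, uniform integrability and the Efron--Stein inequality give $\Var G=o(N)$. As $F=|\eps|^2-G$, we get $v\to\kappa-1$.

Now write
\[
\sqrt N(\hs-1)=\sqrt N(\hs-E\hs)-d/\sqrt N .
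\]
The first term on the right is tight, since $v$ is bounded. So the left side can converge in law only if $d/\sqrt N$ is bounded. In that case the first term converges to $\Nor(0,\kappa-1)$, and (c) follows. The statements about the tree order follow from $c_\nu s\le d\le s+1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:tree}}
We may take $\mu_0=0$. Put $\tau=-t_*\ge0$ and $S=\sum_iS_i=W+Q(t_*)$. By \eqref{eq:Q}, $W\le F\le S$. We have $EZ_{(n)}^4=3+(\kappa-3)/n\le\kappa_*:=\max(\kappa,3)$. The variables $Z_{(n)}^4$ converge in law together with their means, so they are uniformly integrable.

Suppose first that $n_0\le Cn_{\min}$, where $n_{\min}=\min_{i\ge1}n_i$. For every $a>0$,
\[
E(S-W)=EQ(t_*)\le EQ\Big(\frac{-a}{\sqrt{n_{\min}}}\Big)\le1+Ca^2+\frac s{a^2}\sup_nE\big[Z_{(n)}^4;|Z_{(n)}|>a\big].
\]
Taking $a=\eta N^{1/4}$ with $\eta$ arbitrarily small gives $E(S-W)=o(\sqrt N)$. This proves the last assertion. It also proves the first one when $n_0$ is bounded.

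In general, let $\zeta_i=n_i(t_*-\bar X_i)_+$ for $i\ge1$, so that $\sum_iE\zeta_i=n_0\tau$ by \eqref{eq:root}. If $\tau=0$, all the $\zeta_i$ vanish almost surely. Otherwise, with $\bar\eps_i=\bar X_i-\mu_i$, the bound $\zeta_i\le n_i|\bar\eps_i|\one\{|\bar\eps_i|>\tau\}$ gives
\begin{equation}\label{eq:zeta}
E\zeta_i\le\kappa_*/\tau^3,\qquad E\zeta_i^3\le\kappa_*n_i/\tau .
\end{equation}
In both cases the Cauchy--Schwarz inequality yields $\sum_iE\zeta_i^2\le(\kappa_*n_0N)^{1/2}$. The function $Q(t)-n_0t^2$ is convex, and $Q'(t_*)/2=n_0(t_*-\bar X_0)+\sum_i\zeta_i$ has mean zero. Hence
\[
E(S-F)\le\frac{E\,Q'(t_*)^2}{4n_0}\le1+\Big(\frac{\kappa_*N}{n_0}\Big)^{1/2}.
\]
This is $o(\sqrt N)$ if $n_0\to\infty$. Every subsequence has a further subsequence on which $n_0$ is bounded or tends to infinity. So the first assertion holds.

For the variance, we verify the Lindeberg condition for $S$. By \eqref{eq:zeta}, $\tau^4\le\kappa_*s$. Also $n_0\tau^2\le s$, because $1+n_0\tau^2\le EQ(t_*)\le EQ(0)\le1+s$. For $i\ge1$ write $S_i=\sum_j\eps_{ij}^2-G_i$, where $0\le G_i\le Z_i^2$. Deleting the $G_i$ with $n_i>\sqrt N$ changes $S-ES$ by $O(N^{1/4})$ in $L^2$.

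What remains is a sum of independent terms of three kinds, to which we attach weights. The terms $(\eps_{0j}+\tau)^2$ get weight $1+\tau^2$. The terms $\eps_{ij}^2$ with $i\ge1$ and $n_i>\sqrt N$ get weight $1$. The terms $S_i$ with $i\ge1$ and $n_i\le\sqrt N$ get weight $n_i$. Each weight is $O(\sqrt N)$, and the weights add up to at most $2N$. The squares of the centred terms, divided by their weights, are uniformly integrable, since this is true of $Z_{(n)}^4$ and of $n^{-1}\{\sum_{j\le n}(\eps_j^2-1)\}^2$. So the Lindeberg condition holds on the scale $\sqrt N$.

Along a subsequence on which $v\to v_0$ and $\Var S/N\to v_1$, the variables $(F-EF)/\sqrt N$ and $(S-ES)/\sqrt N$ thus converge in law to $\Nor(0,v_0)$ and $\Nor(0,v_1)$. Their difference tends to zero in $L^1$. Hence $v_0=v_1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cone}}
Let $\varrho^2=\sum_{i\ge1}Z_i^2$, and let $W_i$ be the sum of squares within the $i$th sample. With probability tending to one, $|Z_0|\le\varrho$. The squared distance from $(Z_0,\dots,Z_s)$ to the cone is then $(\varrho-Z_0)^2/2$. As $\varrho/\sqrt s\to1$ in probability,
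\[
N\hs=\sum_{i=1}^s\Big(W_i+\frac{Z_i^2}2\Big)-\sqrt s\,Z_0+o_P(\sqrt s).
\]
Thus $\sqrt N(\hs-1+\frac1{2n})\cd\xi-Z_0/\sqrt n$, where $\xi$ is normal, possibly degenerate, and independent of $Z_0$. This limit is nondegenerate. By Cram\'er's theorem, a sum of independent variables is normal only if each summand is. So the limit is normal exactly when $\nu$ is. By the convergence of types theorem, every other nondegenerate limit is an affine image of this one. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:comp}}
(a) Gaussian integration by parts and \eqref{eq:basic} give $\Cov(|\eps|^2,G)=2E\langle\eps,u\rangle\ge2E|u|^2$. The Poincar\'e inequality gives $\Var G\le4E|u|^2$. Hence
\[
\Var F=2N-2\Cov(|\eps|^2,G)+\Var G\le2N ,
\]
while $\Var\hu=2/(N-p)$ with $p=s+1$.

(b) The variable $F-W$ is a function of the sample means, so it is independent of $W$. Thus $N^2E(\hs-1)^2=\Var F+d^2\ge2(N-p)+s^2/4$. On the other hand,
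\[
N^2\Var\hu=2(N-p)+4p+\frac{2p^2}{N-p}\le2(N-p)+6p .
\]
Finally, $s^2/4>6(s+1)$ for $s\ge25$. \hfill$\square$

\section{Technical Results on Isotonic Regression}\label{sec:tech}
We keep the notation introduced at the start of Section \ref{sec:proofs}, and assume only {\bf A1} and {\bf A2}. All indices now run over the $N$ observations. A set $U$ is an \emph{upper set} if $i\in U$ and $i\preceq j$ imply $j\in U$. The \emph{comparability graph} joins distinct $i,j$ when $i\preceq j$ or $j\preceq i$. For $y\in\R^N$ and $t\in\R$ put
\[
U_t(y)=\{j:\Pi_j(y)>t\},\qquad M_t(y)=\max_{U\text{ upper}}\ \sum_{j\in U}(y_j-t).
\]
The first lemma collects deterministic facts. They are essentially classical \cite{RWD}, and the argument for (d) is that of Crandall and Tartar \cite{CT}.

\begin{lemma}\label{lem:iso}
\begin{enumerate}
\item[(a)] $U_t(y)$ is the smallest upper set that attains $M_t(y)$.
\item[(b)] Each $\Pi_j$ is increasing, and $\sum_j\Pi_j(y)=\sum_jy_j$.
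\item[(c)] If $y\le y'$ differ only in coordinate $k$, then $U_t(y')\setminus U_t(y)$ is either empty, or contains $k$ and is connected in the comparability graph.
\item[(d)] $\sum_ju_j^4\le\sum_j\eps_j^4$ and $\max_j|u_j|\le\max_j|\eps_j|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $z=\Pi(y)$. For an upper set $U$ we have $z+\one_U\in\cC$, so $\sum_U(y_j-z_j)\le0$. For $U=U_t(y)$ we also have $z-c\one_U\in\cC$ for small $c>0$, so this sum is zero. Hence, for every upper set $U$,
\[
\sum_U(y_j-t)\le\sum_U(z_j-t)\le\sum_j(z_j-t)_+=\sum_{U_t(y)}(y_j-t),
\]
and equality forces $U\supseteq U_t(y)$.

(b) Taking $t<\min_jz_j$ above gives $\sum_j(y_j-z_j)=0$. Let $y\le y'$, $U=U_t(y)$ and $U'=U_t(y')$. Comparing $U'$ with $U\cup U'$ gives $\sum_{U\setminus U'}(y_j-t)\le\sum_{U\setminus U'}(y'_j-t)\le0$. So $U\cap U'$ attains $M_t(y)$, and $U\subseteq U'$ by (a). As $t$ is arbitrary, $\Pi(y)\le\Pi(y')$.

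(c) Let $C$ be a connected component of $U'\setminus U$. Then $U\cup C$ and $U'\setminus C$ are upper sets. By (a), $\sum_C(y_j-t)\le0<\sum_C(y'_j-t)$. So $k\in C$.

(d) For $c\ge0$ let $y_j=\theta_j+\max(\eps_j,c)$. By (b), $\Pi_j(y)\ge\max(w_j,\theta_j+c)$. Summing over $j$ gives $\sum_j(u_j-c)_+\le\sum_j(\eps_j-c)_+$. The same holds for $-u$ and $-\eps$, by reversing the order. Now integrate against $12c^2\,dc$, or take $c=\max_j|\eps_j|$.
\end{proof}

Harris's inequality states that square integrable increasing functions of independent variables have nonnegative covariance. We need the following consequences, the first of which is Newman's device \cite{New}.

\begin{lemma}\label{lem:cov}
Let $f,g,\Gamma$ be square integrable functions of $\eps$, with $g$ and $\Gamma$ increasing.
\begin{enumerate}
\item[(a)] If $f\ll g$, then $|\Cov(f,\Gamma)|\le\Cov(g,\Gamma)$ and $\Var f\le\Var g$.
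\item[(b)] If $\mathcal H$ is generated by some of the errors, then $0\le\Cov(E[g\mid\mathcal H],\Gamma)\le\Cov(g,\Gamma)$.
\item[(c)] All terms of $\chi_j:=\sum_l\Cov(w_j,w_l)$ are nonnegative, and $\sum_j\chi_j=N$. If $|\Gamma|\le1$, then $\sum_j\Cov(w_j,\Gamma)=\sum_j\Cov(Y_j,\Gamma)\le\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Harris's inequality to the pairs $(g\pm f,\Gamma)$ and $(g+f,g-f)$. For (b), note that $E[g\mid\mathcal H]$ is increasing, and that the two covariances differ by $E\Cov(g,\Gamma\mid\mathcal H)\ge0$. Part (c) follows from Lemma \ref{lem:iso}(b), since $\sum_jw_j=\sum_jY_j$ has variance $N$.
\end{proof}

We now study the effect of changing one observation. Fix $K\ge1$. Given $k$, $t$ and $(\alpha,\beta)\in\Lambda$, let $Y^-$ and $Y^+$ be the data with $\eps_k$ replaced by $\alpha$ and by $\beta$. Let $w^\pm=\Pi(Y^\pm)$ and
\[
B=U_t(Y^+)\setminus U_t(Y^-)=\{j:w_j^-\le t<w_j^+\}.
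\]
For an event $\cE$ that depends on $(k,t,\alpha,\beta)$, define the $\sigma$-finite measure
\[
\M(\cE)=\frac1N\sum_k\int_\R\int_\Lambda P(\cE)\,\nu(d\alpha)\nu(d\beta)\,dt .
\]
By Lemma \ref{lem:iso}(b), the differences $w_j^+-w_j^-$ are nonnegative and add up to $\beta-\alpha\le2K$. Therefore
\begin{equation}\label{eq:B}
\int|B|\,d\M\le2K,\qquad\text{and}\qquad t<w_j^+\le t+2K\ \text{ for }j\in B .
\end{equation}
When $\beta$ has law $\nu$, the vector $Y^+$ has the law of $Y$. So if $\cE$ implies that $(k,t,Y^+)$ lies in a set $\mathcal S$, then
\begin{equation}\label{eq:count}
\M(\cE)\le\frac1N\int_\R E\,\#\{k:(k,t,Y)\in\mathcal S\}\,dt .
\end{equation}
The same is true with $Y^-$ in place of $Y^+$.

\begin{lemma}\label{lem:local}
For every $\eta>0$ there is a constant $L$, depending only on $\eta$ and $K$, with the following property. For every design there are deterministic sets $\cN_k(t)$, measurable in $t$, such that each index belongs to at most $L$ of the sets $\cN_1(t),\dots,\cN_N(t)$, and
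\[
\M\big(B\not\subseteq\cN_k(t)\big)\le\eta .
\]
\end{lemma}

\begin{proof}
Fix an integer $m\ge4K/\eta$. By \eqref{eq:B}, $\M(|B|>m)\le\eta/2$.

\emph{Step 1: a graph of bounded degree.} For $\delta>0$ let
\[
\cA_\delta(t)=\{j:\ \chi_j\le1/\delta,\ \ E(w_j-t)_+\ge\delta,\ \ E(t-w_j)_+\ge\delta\}.
\]
These sets grow as $\delta$ decreases. Suppose that $i\preceq j$ both lie in $\cA_\delta(t)$. Then $(w_i-t)_+(t-w_j)_+=0$. Each $w_l-t$ is the sum of the increasing functions $(w_l-t)_+$ and $-(t-w_l)_+$. So Harris's inequality gives
\[
\Cov(w_i,w_j)\ge\Cov\big((w_i-t)_+,-(t-w_j)_+\big)=E(w_i-t)_+\,E(t-w_j)_+\ge\delta^2 .
\]
Since $\chi_i,\chi_j\le1/\delta$, the comparability graph induced on $\cA_\delta(t)$ has degrees at most $\delta^{-3}$.

Let $\cN^\delta_k(t)$ be the ball of radius $m$ about $k$ in this graph, or the empty set if $k\notin\cA_\delta(t)$. It has at most $R=(1+\delta^{-3})^m$ elements. Moreover, $i\in\cN^\delta_k(t)$ if and only if $k\in\cN^\delta_i(t)$.

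\emph{Step 2: the starting point.} At most $\delta N$ indices have $\chi_j>1/\delta$. For every $j$ we have $\int P(t<w_j\le t+2K)\,dt=2K$ and
\begin{equation}\label{eq:tails}
\int_{\{t:\,E(w_j-t)_+<\delta\}}P(w_j>t)\,dt\le\delta,\qquad
\int_{\{t:\,E(t-w_j)_+<\delta\}}P(w_j\le t)\,dt\le\delta .
\end{equation}
If $B\ne\emptyset$, then $k\in B$ by Lemma \ref{lem:iso}(c). So \eqref{eq:B} and \eqref{eq:count} give
\begin{equation}\label{eq:start}
\M\big(B\ne\emptyset,\ k\notin\cA_\delta(t)\big)\le(2K+2)\delta .
\end{equation}

\emph{Step 3: passing to a neighbour.} Let $\cE(\delta,\gamma)$ be the event that $|B|\le m$ and there are comparable $i,j\in B$ with $i\in\cN_k^\delta(t)$ and $j\notin\cA_\gamma(t)$. We claim that, for fixed $\delta$,
\begin{equation}\label{eq:claim}
\M(\cE(\delta,\gamma))\to0\quad\text{as }\gamma\to0,\text{ uniformly over designs and over }\nu .
\end{equation}
It is enough to treat the case $i\preceq j$. Indeed, reversing the order and changing the signs of $Y$ and $t$ exchanges the two cases, apart from an $\M$-null set on which $t$ equals some $w_l^\pm$. Put
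\[
I_j(t)=\{l\in\cA_\delta(t):l\preceq j\},\qquad T_j(t)=\sum_{l\in I_j(t)}(w_l-t)_+ .
\]
Since $j\in B$, every $l\preceq j$ has $w_l^-\le w_j^-\le t$. Hence the following statements hold at the data vector $Y^+$:
\begin{itemize}
\item $t<w_j\le t+2K$ and $T_j(t)\le2K$;
\item the set $\{l\preceq j:w_l>t\}$ contains $i$ and, being a subset of $B$, has at most $m$ elements.
\end{itemize}
The last set is determined by $(j,t,Y^+)$, and $k\in\cN_i^\delta(t)$. So $(j,t,Y^+)$ leaves at most $mR$ possible values of $k$. By \eqref{eq:count}, for any deterministic set $J$ of pairs $(j,t)$, the part of the event with $(j,t)\in J$ has measure at most
\begin{equation}\label{eq:J}
\frac{mR}N\sum_j\int\one_J(j,t)\,P\big(t<w_j\le t+2K,\ T_j(t)\le2K\big)\,dt .
\end{equation}
The following three cases cover all pairs with $j\notin\cA_\gamma(t)$.

(i) \emph{Either $\chi_j>1/\gamma$ or $E(w_j-t)_+<\gamma$.} As in Step 2, the bound \eqref{eq:J} is at most $mR(2K+1)\gamma$.

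(ii) \emph{$|I_j(t)|>\gamma^{-1/2}$.} We have $ET_j(t)\ge\delta|I_j(t)|$. Since $T_j(t)\ll\sum_{l\in I_j(t)}w_l$, Lemma \ref{lem:cov} gives
\[
\Var T_j(t)\le\sum_{l\in I_j(t)}\chi_l\le|I_j(t)|/\delta .
\]
Once $\delta\gamma^{-1/2}\ge4K$, Chebyshev's inequality yields $P(T_j(t)\le2K)\le q:=4\gamma^{1/2}\delta^{-3}$. Applying Chebyshev's inequality also to $w_j$, we bound the integral in \eqref{eq:J} by
\[
2Kq+2\int_0^\infty\min\big(q,\,x^{-2}\Var w_j\big)\,dx=2Kq+4(q\Var w_j)^{1/2}.
\]
As $\sum_j\Var w_j\le N$, this case contributes at most $mR(2Kq+4\sqrt q)$.

(iii) \emph{$|I_j(t)|\le\gamma^{-1/2}$ and $E(t-w_j)_+<\gamma$.} Since $i\in I_j(t)$, the pair $(j,t)$ alone leaves at most $R\gamma^{-1/2}$ possible values of $k$. Also $w_j^-\le t$. By \eqref{eq:count} for $Y^-$ and by \eqref{eq:tails}, this case contributes at most $R\gamma^{-1/2}\cdot\gamma$.

All three bounds tend to zero with $\gamma$, which proves \eqref{eq:claim}.

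\emph{Step 4: iteration.} Choose $\delta_1$ with $(2K+2)\delta_1\le\eta/4$. By \eqref{eq:claim} we can then choose $\delta_1>\delta_2>\dots>\delta_m$, depending only on $\eta$ and $K$, such that $\M(\cE(\delta_p,\delta_{p+1}))\le\eta/(4m)$ for $p<m$. Remove these events, the event $|B|>m$, and the event in \eqref{eq:start} with $\delta=\delta_1$. Their total measure is at most $\eta$.

Suppose that none of them occurs and that $B\ne\emptyset$. Let $B_p$ be the set of points at distance less than $p$ from $k$ in the graph induced on $B$. We have $B_1=\{k\}\subseteq\cN_k^{\delta_1}(t)$. If $B_p\subseteq\cN_k^{\delta_p}(t)$ and $p<m$, then $B_{p+1}\subseteq\cA_{\delta_{p+1}}(t)$, because $\cE(\delta_p,\delta_{p+1})$ does not occur. Each point of $B_{p+1}$ is joined to $k$ by a path of length at most $p$ within $B_{p+1}$. Hence $B_{p+1}\subseteq\cN_k^{\delta_{p+1}}(t)$.

By Lemma \ref{lem:iso}(c), $B_m=B$. So the lemma holds with $\cN_k(t)=\cN_k^{\delta_m}(t)$ and $L=(1+\delta_m^{-3})^m$.
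\end{proof}

The last lemma is the estimate used in the proof of Theorem \ref{thm:clt}. It concerns the functions $\bar g_k$ defined in \eqref{eq:g}.

\begin{lemma}\label{lem:decor}
For fixed $K$, we have $N^{-1}\sum_k\Cov(\bar g_k,\Gamma)\to0$ as $N\to\infty$, uniformly over designs and over increasing functions $\Gamma$ with $|\Gamma|\le1$.
\end{lemma}

\begin{proof}
The covariances are nonnegative, so an upper bound suffices. We have
\[
g_k(\alpha,\beta)=-K(\beta-\alpha)+\int_{\theta_k-K}^{\theta_k+K}\lambda\,dt,\qquad
\lambda:=\int_\alpha^\beta\one\{\theta_k+u_k(x)>t\}\,dx\in[0,2K].
\]
By Lemma \ref{lem:iso}(a), $\one\{k\in U_t(y)\}$ is a subgradient of the convex function $y_k\mapsto M_t(y)$. Writing $\xi_j^\pm=\one\{w_j^\pm>t\}$, we therefore get
\[
\lambda=M_t(Y^+)-M_t(Y^-)=(\beta-\alpha)\xi_k^-+\sum_j(Y_j^+-t)(\xi_j^+-\xi_j^-).
\]
Only the indices $j\in B$ contribute to this sum. Given $\eta>0$, take $L$ and $\cN_k(t)$ from Lemma \ref{lem:local}. Choose $H>2K$ with $2KL/(H-2K)^2\le\eta$, and put
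\[
\tilde\lambda=\psi_{2K}\Big((\beta-\alpha)\xi_k^-+\sum_{j\in\cN_k(t)}\psi_H(Y_j^+-t)(\xi_j^+-\xi_j^-)\Big).
\]
If $\lambda\ne\tilde\lambda$, then either $B\not\subseteq\cN_k(t)$, or some $j\in B\cap\cN_k(t)$ has $|Y_j^+-w_j^+|>H-2K$. By \eqref{eq:B}, \eqref{eq:count} and $E|r|^2\le N$,
\begin{equation}\label{eq:err}
\M(\lambda\ne\tilde\lambda)\le\eta+\frac{2KL}N\sum_jP(|r_j|>H-2K)\le2\eta .
\end{equation}
Also $|\Cov(\lambda-\tilde\lambda,\Gamma)|\le8K\,P(\lambda\ne\tilde\lambda)$.

For fixed $(k,t,\alpha,\beta)$, the variable $\tilde\lambda$ is a Lipschitz function of bounded increasing functions of $\eps$. Bounding the Lipschitz constant in each argument gives
\[
\tilde\lambda\ll2K\xi_k^-+\sum_{j\in\cN_k(t)}\big\{\psi_H(Y_j^+-t)+H\xi_j^++H\xi_j^-\big\}.
\]
By Lemma \ref{lem:cov}(a), $\Cov(\tilde\lambda,\Gamma)$ is at most the covariance of the right side with $\Gamma$. For a bounded increasing $\phi$, the covariances $\Cov(\phi(Y^\pm),\Gamma)$ are nonnegative. Extending the integral to all $(\alpha,\beta)$ and using Lemma \ref{lem:cov}(b), we obtain
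\[
\int_\Lambda\Cov(\phi(Y^\pm),\Gamma)\,\nu(d\alpha)\nu(d\beta)\le\Cov(\phi(Y),\Gamma).
\]
Moreover,
\begin{align*}
\int_\R\Cov(\one\{w_j>t\},\Gamma)\,dt&=\Cov(w_j,\Gamma),\\
\int_\R\Cov(\psi_H(Y_j-t),\Gamma)\,dt&=2H\Cov(Y_j,\Gamma),
\end{align*}
and both integrands are nonnegative. Each $j$ lies in at most $L$ of the sets $\cN_k(t)$. Summing over $k$, and using \eqref{eq:err} and Lemma \ref{lem:cov}(c), we conclude that
\[
\frac1N\sum_k\Cov(\bar g_k,\Gamma)\le16K\eta+\frac{2K+4HL}{\sqrt N}.
\]
The constants $H$ and $L$ depend only on $\eta$ and $K$. Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
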